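# An Exact Algorithm with Exponent 7/2 for the Minimum Zone Cylinder Problem on Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum zone cylinder problem of coordinate measurement asks for two coaxial cylinders that have $m$ data points between them and whose radii differ as little as possible. The problem is non-convex, and the best exact algorithm known to us takes $O(m^5)$ operations. We consider data with $L$-bit integer coordinates for which the minimum is attained. For every $\varepsilon>0$ we give a randomized algorithm that finds an exact global solution, with probability at least $1-1/m$, in $O(m^{7/2+\varepsilon}L^{O(1)})$ bit operations. It rests on a combinatorial bound: for data in general position, the enclosing shells of a fixed width with inner radius in an interval $(\varrho,2\varrho)$ have only $O(m^{3+\varepsilon})$ different sets of contact points. We derive this bound from a general theorem on semialgebraic families whose contact graphs are sparse once some parameters are fixed.

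**Keywords:** minimum zone, cylindricity, coordinate measuring, mini–max problem, global solution, contact sets.

## 1. Introduction

A coordinate measuring machine inspects a shaft or a bore by sampling $m$ points of its surface. The cylindricity of the part is the least width of a shell between two coaxial cylinders that contains these points. A part should be rejected only if no shell of the permitted width exists, so a global minimum is required.

Gläser, Grossmann and Lunze [10] study the convex problem of the minimum circumscribed ball. They point out that cylinders lead to non-convex mini–max problems, for which descent methods guarantee only local solutions. They ask for minimum zone algorithms that use the specific structure of the distance functions. We take up this question for the cylinder.

Agarwal, Aronov and Sharir [3] solve the problem exactly with $O(m^5)$ operations on real numbers. We know of no better published bound, for real or for integer data. Much faster methods give approximate solutions [5, 9]. The minimum circumscribed cylinder, which has only one radius, can be found in time $O(m^{3+\varepsilon})$ [2]. Exact methods of this kind rely on linearization or on envelopes of functions [1, 15, 18]. Since an axis has four degrees of freedom, general envelope bounds give an exponent of at least 4 for shells. The same exponent appears in the storage bound of [4] for finding the data point nearest to a query line in logarithmic time.

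In the present paper we reduce the exponent to $7/2+\varepsilon$ (Theorem 3). The algorithm is randomized, assumes integer data for which a thinnest shell exists, and has a polynomial factor in the bit length.

The idea is to separate the direction of the axis from the other parameters. For a fixed direction, a shell projects to an annulus. If its width is fixed and its inner radius varies by at most a factor of two, the pairs of points that can touch it simultaneously form a sparse graph (Section 4). Theorem 1 shows that each free parameter then costs only about a factor of $m$. Two parameters describe the direction, which gives $O(m^{3+\varepsilon})$ contact sets in general position (Theorem 2).

The proof of Theorem 1 fixes one parameter at a time and gives up one contact point for each. This exchange was suggested by the additivity of dp-rank in model theory [14], although no model theory is used. The closest geometric result is Rubin's bound for Delaunay triangulations of points moving along lines at unit speed [17].

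## 2. Problem definition

Let $P\subset\mathbb R^3$ consist of $m\ge2$ points. After a permutation of the coordinates, any axis $A$ passes through a point $(y,0)$ and has a direction $(u,1)$, where $u,y\in\mathbb R^2$. The three resulting charts are treated separately. The problem is

$$w\to\min!\qquad\text{subject to}\quad r\le \operatorname{dist}(p,A)\le r+w\ \ (p\in P),\qquad r\ge0,\ w\ge0. \tag{1}$$

After squaring and clearing denominators, the constraints are polynomials of bounded degree in $(u,y,r,w)$. The minimum can fail to exist, since shells may degenerate to a pair of parallel planes.

For a fixed width $w>0$, a shell is a point $x=(u,y,r)\in\mathbb R^5$. We say that $P$ is in *general position* if, at every shell with $r>0$, the constraints that hold with equality have linearly independent gradients with respect to $x$. Then at most five data points lie on the boundary of a shell.

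A semialgebraic set has *bounded complexity* if the number of its variables and the number and degrees of its defining polynomials are bounded by a constant. The coefficients are arbitrary. We use the following known facts.

**(F1)** [6] A first-order formula of bounded size defines a set of bounded complexity, with a bounded number of connected components. Quantifier elimination, cylindrical decomposition, sample points of the components and connecting paths of bounded complexity are computable in time polynomial in the bit length. The bit length grows by a constant factor. We call one such computation a *step*.

**(F2)** [6, 12] Sets of bounded complexity cut out $m^{O(1)}$ different subsets of $m$ points. For any probability distribution, $s$ independent sample points meet, with probability at least $1/2$, all such sets of measure greater than $C(\log s)/s$.

**(F3)** [13] An *$\ell$-subdivision* of $K_h$ arises by replacing its edges by internally disjoint paths of length at most $\ell$. For every $\gamma>0$ there is an $\ell$ such that, for every $h$ and all sufficiently large $v$, each graph with $v$ vertices and at least $v^{1+\gamma}$ edges contains an $\ell$-subdivision of $K_h$.

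**(F4)** [16] A 0–1 matrix has an *$N$-grid* if its rows and its columns can each be divided into $N$ intervals so that all $N^2$ zones contain a 1. For every $N$ there is a $\mu\ge1$ such that an $n_1\times n_2$ matrix without an $N$-grid has at most $\mu(n_1+n_2)$ ones.

**(F5)** [18] Let $s$ bivariate semialgebraic functions of bounded complexity be given, possibly partially defined. Their domain can be divided into $O(s^{2+\varepsilon})$ cells of bounded complexity, on each of which one fixed function attains the upper envelope or none is defined.

## 3. Contact sets

A *contact system with $k$ parameters* consists of a set of states, a set of points, and two disjoint relations, "$x$ touches $p$" and "$x$ clears $p$". All of these are semialgebraic of bounded complexity. The first $k$ coordinates $u=(u_1,\dots,u_k)$ of a state are its parameters. Every point carries one of finitely many labels.

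A subset $T$ of a finite point set $P$ is a *contact set* of $P$ if some state touches all points of $T$ and clears all points of $P\setminus T$. Let $G(P,u)$ be the graph of the two-element contact sets given by states with parameters $u$.

The system is *sparse* if for every $\ell$ there is an $h$ with the following property. For all $P$, all $u$ and every pair of labels, the edges of $G(P,u)$ whose ends carry this pair of labels contain no $\ell$-subdivision of $K_h$.

For a non-empty family $H$ of $q$-element subsets of $P$, let $\partial H$ be the family of their $(q-1)$-element subsets. The *density* of $H$ is $|H|/|\partial H|$. The *degree* of $S\in\partial H$ is the number of members of $H$ that contain it.

Let $0\le i\le k$ and $T,R\subset P$. The pair $(T,R)$ is *realizable at* $\tau\in\mathbb R^i$ if some state with $(u_1,\dots,u_i)=\tau$ touches $T$ and clears $R\setminus T$. We call $H$ *$(i,M,\delta,N)$-aligned* if there is a list $\tau_1,\dots,\tau_n\in\mathbb R^i$, with $1\le n\le N$ and repetitions allowed, such that

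> for all $T\in H$ and all $R\subset P$ with $|R|\le M$, the pair $(T,R)$ is realizable at all but at most $\delta n$ entries of the list.

The list is the same for all members of $H$. The next lemma aligns one more parameter.

**Lemma 1.** *Let $0\le i<k$, $q\ge3$, $0<\gamma\le1$, $M$ and $\delta>0$ be given. There are $M'$, $\delta'>0$ and $s$ such that the following holds for every $N$ and all sufficiently large $m=|P|$. If a family $H$ of $q$-sets is $(i,M',\delta',N)$-aligned and has density at least $m^\gamma$, then $\partial H$ contains an $(i+1,M,\delta,sN)$-aligned family of density at least $m^{\gamma/3}$.*

*Proof.* By (F1) there is a constant $K$ such that, for $|S|=q-1$, $|R|\le M$ and $\tau\in\mathbb R^i$, the set

$$\{z\in\mathbb R:\ (S,R)\text{ is realizable at }(\tau,z)\} \tag{2}$$

has at most $K$ components. Put $\eta=\gamma/(2q)$ and choose an integer $s$ and a number $\delta'$ with

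$$8(K+1)s^{-\eta}\le\delta,\qquad \delta'=\frac1{24qs^3(M+1)}. \tag{3}$$

By (F2) choose $M'$ such that, for every distribution on the points, some $M'$ points of its support meet all sets $\{p: x\text{ does not clear }p\}$ of measure greater than $\delta'$. Let $\tau_1,\dots,\tau_n$ be the list belonging to $H$.

*An expanding subfamily.* We use a standard extremal choice. Replace $H$ by a non-empty subfamily that maximizes $|H|^{1-\eta}/|\partial H|$. The original family has at most $m^q$ members, so the new density $D$ is at least $m^{\gamma-q\eta}=m^{\gamma/2}$. Every $H'\subset H$ now satisfies

$$\frac{|\partial H'|}{|\partial H|}\ge\Big(\frac{|H'|}{|H|}\Big)^{1-\eta}. \tag{4}$$

If $S\in\partial H$ has degree $d$, delete the members containing it. Then (4) gives $1-1/|\partial H|\ge1-d/|H|$, that is, $d\ge D$. Hence every member of $\partial\partial H$ lies in at least $D$ members of $\partial H$, and

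$$(q-1)|\partial H|\ge D\,|\partial\partial H|. \tag{5}$$

*Random witnesses.* Fix $T\in H$. Consider sequences $x_1,\dots,x_n$ in which $x_\nu$ is either a state that touches $T$ and begins with $\tau_\nu$, or a dummy. A dummy clears no point and has $u_{i+1}=0$.

Given a distribution on $P\setminus T$, take a set $R$ as in the choice of $M'$. Let $x_\nu$ realize $(T,R)$ at $\tau_\nu$ where this is possible, and use a dummy otherwise. For a uniform index $\nu$ and a point $p$ from the distribution, $x_\nu$ fails to clear $p$ with probability at most $2\delta'$.

Only finitely many patterns of cleared points occur. The minimax theorem therefore gives a finitely supported random sequence $x^T_1,\dots,x^T_n$ with

$$\frac1n\sum_{\nu=1}^n\Pr\big(x^T_\nu\text{ does not clear }p\big)\le2\delta'\qquad\text{for every }p\in P\setminus T. \tag{6}$$

*The new list.* Fix $\nu$ and consider the random variable $u_{i+1}(x^T_\nu)$ with $T$ uniform in $H$. Choose quantiles $z_{\nu0}\le\dots\le z_{\nu s}$ such that each closed interval $I_{\nu j}=[z_{\nu,j-1},z_{\nu j}]$ has probability at least $1/s$. The family

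$$H_{\nu j}=\big\{T\in H:\ \Pr\big(u_{i+1}(x_\nu^T)\in I_{\nu j}\big)\ge 1/(2s)\big\}$$

has at least $|H|/(2s)$ members.

As long as some $S\in\partial H_{\nu j}$ has degree less than $1/(4qs)$ times its degree in $H$, delete from $H_{\nu j}$ the members containing $S$. The degrees in $H$ add up to $q|H|$, so at least $|H|/(4s)$ members remain. From now on $H_{\nu j}$ denotes this remainder. By (4), $|\partial H_{\nu j}|\ge(4s)^{\eta-1}|\partial H|$.

For $S\in\partial H$ put $J(S)=\{(\nu,j):S\in\partial H_{\nu j}\}$. The size of $J(S)$ is at most $ns$, and its average is at least $ns^\eta/4$. Hence at least a fraction $1/(8s)$ of the sets $S$ have $|J(S)|\ge ns^\eta/8$. There are at most $2^{sN}$ possible sets $J(S)$. So some family $H'\subset\partial H$ with $|H'|\ge2^{-sN}|\partial H|/(8s)$ has a common set $J(S)=J$ with $|J|\ge ns^\eta/8$.

By (5), the density of $H'$ is at least $m^{\gamma/3}$ for large $m$. The new list consists of the points $(\tau_\nu,z_{\nu j})$ with $(\nu,j)\in J$.

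*Alignment.* Fix $S\in H'$ and $R$ with $|R|\le M$. Choose $T$ uniformly among the members of $H$ that contain $S$, and then draw its random sequence. Call $x_\nu^T$ *bad* if it is a dummy or fails to clear some point of $R\setminus S$.

The point of $T\setminus S$ lies in $R$ with probability at most $M/D$. Inequality (6) also bounds the average probability of a dummy. So for large $m$ the average over $\nu$ of the probability of being bad is at most

$$M/D+2(M+1)\delta'\le3(M+1)\delta'.$$

By Markov's inequality and (3), this probability is less than $1/(8qs^2)$ for all but at most $n/s$ exceptional indices $\nu$. These account for at most $n$ entries of the new list.

Let $\nu$ be non-exceptional and $(\nu,j)\in J$. The event $u_{i+1}(x^T_\nu)\in I_{\nu j}$ has probability at least $\frac1{4qs}\cdot\frac1{2s}$. It therefore occurs for some state that is not bad. Thus the set (2) with $\tau=\tau_\nu$ meets $I_{\nu j}$.

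If a component of (2) meets $I_{\nu j}$ but does not contain $z_{\nu j}$, it lies strictly to the left of $z_{\nu j}$ and meets no later interval. So $z_{\nu j}$ belongs to (2) for all but at most $K$ of these indices $j$. Altogether $(S,R)$ fails to be realizable at no more than $(K+1)n\le\delta|J|$ entries. □

**Theorem 1.** *In a sparse contact system with $k$ parameters, any $m$ points have $O(m^{k+1+\varepsilon})$ contact sets with $k+2$ elements, for every $\varepsilon>0$. The same bound holds for the $(k+3)$-element sets all of whose $(k+2)$-element subsets are contact sets. The constants depend only on $\varepsilon$, the complexity bound, the number of labels and the function $\ell\mapsto h$.*

*Proof.* Fix $0<\gamma\le1$. We claim that, for large $m$, every non-empty family $H$ of $(k+2)$-element contact sets has density less than $m^\gamma$.

Put $\gamma_k=\gamma/3^k$. Take $\ell$ from (F3) for the exponent $\gamma_k/2$, and take $h$ from the definition of sparseness. Put $M=\ell h^2$ and $\delta=1/(2M)$. Starting from these values, choose the constants for $k$ successive applications of Lemma 1 in reverse order.

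The family $H$ is $(0,M',0,1)$-aligned for every $M'$. If its density were at least $m^\gamma$, we would obtain a $(k,M,\delta,N)$-aligned graph of density at least $m^{\gamma_k}$. The edges with the most frequent pair of labels still have density at least $m^{\gamma_k/2}$. By (F3) they contain an $\ell$-subdivision $F$ of $K_h$, which has at most $M$ vertices and at most $M$ edges.

For each edge $S$ of $F$, the pair $(S,V(F))$ is realizable at all but a fraction $\delta$ of the list. Hence one entry $u$ serves all edges of $F$. Then $F\subset G(V(F),u)$, contrary to sparseness. This proves the claim, and with it $|H|\le m^{k+1+\gamma}$.

Now start with all $(k+2)$-element contact sets. By the claim, some $(k+1)$-set has positive degree at most $(k+2)m^\gamma$. Assign to it the members that contain it, delete them, and repeat. Call the additional point of a member its *head*.

Let $U$ be a $(k+3)$-set as in the theorem, and let $p$ be the head of one of its $(k+2)$-subsets. Then $U\setminus\{p\}$ is a contact set, and it determines $p$ up to $(k+2)^2m^\gamma$ choices. So there are $O(m^{k+1+2\gamma})$ such sets $U$. □

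## 4. Shells of fixed width

Fix $w>0$. The states are the shells $x=(u,y,r)$ with $1<r<2$, and the parameters are the two coordinates of $u$. In the plane orthogonal to the axis, measure angles from the projection of $(1,0,0)$. Cover the circle of angles by finitely many open arcs of length $\lambda=1/100$.

A label consists of one of these arcs and a side, inner or outer. A shell touches a labelled point if the point lies on the cylinder of that side and its direction from the axis lies in that arc. It clears the point if the point lies strictly between the two cylinders. The complexity of this system does not depend on $w$.

For fixed $u$, orthogonal projection turns shells into annuli. Every edge of $G(P,u)$ has an annulus with its two ends on the boundary and all other points in the interior. The main case is that of one outer and one inner point.

**Lemma 2.** *There is an absolute constant $N_0$ with the following property. Take the edges of $G(P,u)$ between a fixed outer label and a fixed inner label. The rows (outer points) and columns (inner points) of their incidence matrix can be ordered so that it has no $N_0$-grid.*

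*Proof.* We ignore isolated vertices. Put $n(\theta)=(\sin\theta,\cos\theta)$ and $t(\theta)=(\cos\theta,-\sin\theta)$. For every edge $e=ab$ fix an annulus, with centre $c$ and inner radius $r$, and write

$$a=c+(r+w)\,n(\alpha),\qquad b=c+r\,n(\beta).$$

All angles $\alpha$ lie in one interval of length $\lambda$. After a rotation, $|\beta|<\lambda$ for all edges.

*Two edges.* For $e\ne e'$ put

$$v=c'-c,\quad \Delta=r'-r,\quad \Lambda=|v|^2-\Delta^2,\quad d(\theta)=\langle n(\theta),v\rangle+\Delta .$$

If $\Delta\ge|v|$, the outer and inner discs of $e$ lie in the respective discs of $e'$. This forces $a=a'$ and $b=b'$. The same holds if $-\Delta\ge|v|$. Hence $\Lambda>0$. So $d$ has exactly one zero $\rho$ modulo $2\pi$ at which it decreases, and

$$v=-\Delta\,n(\rho)-\sqrt\Lambda\;t(\rho). \tag{7}$$

For every $f\in\mathbb R$ we have

$$\begin{aligned}|c+f n(\theta)-c'|^2-(f+\Delta)^2&=\Lambda-2f\,d(\theta),\\ |c'+f n(\theta)-c|^2-(f-\Delta)^2&=\Lambda+2f\,d(\theta).\end{aligned} \tag{8}$$

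Each outer disc contains both $a$ and $a'$, so (8) gives $d(\alpha)>0>d(\alpha')$. Thus $\alpha\ne\alpha'$, and

$$\alpha<\alpha'\quad\text{implies}\quad\rho\in(\alpha,\alpha'). \tag{9}$$

*The order of the rows.* The point $a$ is the unique maximizer of $\langle n(\alpha),\cdot\rangle$ among the data. Hence the edges at $a$ are consecutive when edges are sorted by $\alpha$. We order the rows accordingly.

*The order of the columns.* Tile the plane by axis-parallel squares of side $\lambda$. Colour them periodically with a constant number of colours, so that different squares of one colour have distance at least 100. An edge belongs to the square containing its inner point.

Edges of one square have $|v|<5$. Edges of different squares of one colour have $|v|\ge96$. If $\alpha<\alpha'$ for such a pair, then (7) and (9) give $\langle t(\alpha_0),v\rangle<-90$, where $\alpha_0$ is a fixed angle of the outer arc. So, among the edges of one colour sorted by $\alpha$, those of one square are consecutive. We order the columns by colour, then by square in this order, and then by the first coordinate $b_1$.

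A large grid contains a large grid of one colour. Take an edge in its first row interval and last column interval, and an edge in its last row interval and first column interval. Both orders rank the squares in the same way, so these two edges belong to the same square. So do all edges of this colour in the row intervals between them. It therefore suffices to exclude a 90-grid within one square.

*A coordinate for the columns.* Put $\psi=b_1-\frac12\sin\beta$. Let $b\ne b'$ lie in the square. Over the square, the upper halves of both inner circles are graphs of functions, and each of $b,b'$ lies strictly above the graph through the other. So $b_1\ne b_1'$, say $b_1'<b_1$.

The graphs cross between $b'$ and $b$ at a point $z=c+rn(\theta)=c'+r'n(\theta')$ where the graph of $e$ passes from below to above. Hence $\theta\le\theta'$ and $|\theta|,|\theta'|<3\lambda$. By (8), $d(\theta)>0>d(\theta')$. Therefore

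$$\theta<\beta,\qquad\beta'<\theta',\qquad\rho\in(\theta,\theta'). \tag{10}$$

Put $S=\sin\theta'-\sin\theta>0$. Then $\sin\beta-\sin\beta'=E-S$, where

$$E=\frac{b_1-z_1}{r}+\frac{z_1-b_1'}{r'}\in(0,\,b_1-b_1').$$

It follows that $2(\psi-\psi')\ge b_1-b_1'+S$. So $\psi$ increases from column to column, and

$$|\sin\beta-\sin\beta'|\le2|\psi-\psi'|,\qquad\theta'-\theta\le2S\le4|\psi-\psi'|. \tag{11}$$

*A coordinate for the rows.* Let $\alpha<\alpha'$. Call the pair $e,e'$ *falling* if $b_1'<b_1$ and *rising* if $b_1<b_1'$. A grid contains a falling pair. By (9) and (10) we may therefore assume that $|\alpha|<4\lambda$ for all edges.

Put $\xi=(3-r)\sin\alpha-c_1$. For $\alpha<\alpha'$, (7) and (9) give

$$\begin{aligned}\xi'-\xi&=(3-r')(\sin\alpha'-\sin\rho)+(3-r)(\sin\rho-\sin\alpha)+\sqrt\Lambda\cos\rho\\ &\ge\sin\alpha'-\sin\alpha+\tfrac12\sqrt\Lambda.\end{aligned} \tag{12}$$

*Two inequalities.* Put $g=\beta-\alpha$. For a falling pair, (9) and (10) give $g'<\theta'-\theta$ and $-g<\theta'-\theta$. Also $\Lambda=4rr'\sin^2\frac{\theta'-\theta}2$, so $\theta'-\theta\le2\sqrt\Lambda$. If $g,g'$ are both non-negative or both non-positive, then (11) and (12) yield

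$$\min(|g|,|g'|)\le4\min(|\xi-\xi'|,|\psi-\psi'|). \tag{13}$$

Next, $\xi+\psi=(3-r)\sin\alpha+(r-\frac12)\sin\beta$ differs by at most $2|g|$ from each of $\frac52\sin\alpha$ and $\frac52\sin\beta$. In a rising pair both $\xi$ and $\psi$ increase, so (11) and (12) yield

$$|\xi-\xi'|+|\psi-\psi'|\le5\min(|\xi-\xi'|,|\psi-\psi'|)+2|g|+2|g'|. \tag{14}$$

*Exclusion of the grid.* Group the zones of a 90-grid into $30\times30$ blocks of $3\times3$ zones. The $\xi$-values of the block rows lie in abutting intervals of positive lengths $X_1,\dots,X_{30}$. The $\psi$-values of the block columns lie in abutting intervals of positive lengths $Y_1,\dots,Y_{30}$.

Block $(i,j)$ contains three edges that are pairwise falling, and (13) applies to two of them. So it contains an edge $e_{ij}$ with $|g|\le4\min(X_i,Y_j)$.

Put $X=X_2+\dots+X_{29}$ and $Y=Y_2+\dots+Y_{29}$. Applying (14) to $e_{i,1}$ and $e_{i+1,30}$ gives $Y\le13(X_i+X_{i+1})$. The sum over $i=2,\dots,28$ is $27Y\le26X$. In the same way $e_{1,j}$ and $e_{30,j+1}$ give $27X\le26Y$. This is a contradiction. □

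**Lemma 3.** *The contact system of the shells is sparse, uniformly in $w$.*

*Proof.* Suppose first that both labels have the same side. An edge whose ends have the same projection is isolated and can be ignored. For two other edges, consider the difference of the power functions of their circles. It is affine, vanishes at a common end, and has strictly opposite signs at the remaining ends of the two edges. So the edges form a plane straight-line graph, which contains no subdivision of $K_5$.

For different sides we use Lemma 2 and the merging procedure of Guillemot and Marx [11]; compare also [7]. Let $F$ be an $\ell$-subdivision of $K_h$, $h\ge4$, in this graph. Take $\mu$ from (F4) for $N_0$. We maintain a division of the rows and of the columns of $F$ into intervals, starting with single vertices. The quotient matrix has no $N_0$-grid, so the quotient graph has average degree at most $2\mu$.

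If there are $n\ge4$ parts, they contain at least $n/4$ disjoint pairs of neighbouring intervals. One such pair has degree sum at most $8\mu$, and we merge it. The degrees of the other parts do not increase.

Stop just before the first merge that involves a branch vertex $p$ of $F$. All branch vertices are still single. The vertex $p$ and all parts without a branch vertex have degree at most $8\mu$. Every other branch vertex is reached from $p$ by a walk of length at most $\ell$ through such parts. Hence $h-1\le(8\mu)^{\ell+1}$. □

From now on labels are dropped. A contact set is the set of data points on the boundary of an enclosing shell.

**Theorem 2.** *Let $w,\varrho,\varepsilon>0$, and let $m$ points be in general position for the width $w$. The enclosing shells of width $w$ with inner radius in $(\varrho,2\varrho)$ have $O(m^{3+\varepsilon})$ different contact sets. The constant depends only on $\varepsilon$.*

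*Proof.* Scale so that $\varrho=1$. Only sets with four or five points need to be counted. Give the points independent uniform labels.

Let $U$ be the contact set of a shell $x$. With probability bounded below by a positive constant, $x$ touches all labelled points of $U$. By general position, a small change of $x$ moves any chosen points of $U$ into the interior and keeps the others on the boundary. The arcs are open, so all subsets of $U$ are then contact sets of the labelled system. For every labelling, Lemma 3 and Theorem 1 with $k=2$ allow only $O(m^{3+\varepsilon})$ such sets $U$. Taking expectations completes the proof. □

**Remark 1.** For single cylinders of arbitrary radius, only the planar case of Lemma 3 is needed. Hence generic data have $O(m^{3+\varepsilon})$ strict local solutions of the minimum circumscribed cylinder problem, since each contact set carries $O(1)$ of them. Likewise, Theorem 1 with $k=1$ bounds by $O(m^{2+\varepsilon})$ the number of Delaunay flips of points in generic semialgebraic motion of bounded complexity; compare [17].

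## 5. Algorithm

We first solve the following task for a fixed width $w$ and data in general position:

> Find an enclosing shell with $1<r<2$ that has a data point on its inner cylinder, or report that there is none.

The inner contact makes the required range searching faster. Call a set *inward* at a point $b$ if it meets every open ray from $b$ in an initial part of the ray. Call it *outward* if it meets every such ray in a final part. The next lemma is an off-line form of the method of Sharir and Shaul [19].

**Lemma 4.** *Let $m$ points and $N$ open sets of bounded complexity in $\mathbb R^3$ be given. Suppose that the sets are all inward or all outward at $b$, and that each contains at most $\kappa\ge1$ of the points. Then all incidences can be listed in an expected number of $O(\kappa Nm^{1/2+\varepsilon}+m\log m)$ steps.*

*Proof.* The point $b$ is tested directly. Choose $s$ of the sets at random, where $s$ is a large constant. In polar coordinates about $b$, their union is bounded by an envelope of bivariate functions. By (F5), its complement splits into $O(s^{2+\varepsilon})$ cells of bounded complexity. By (F2), applied in the space of coefficients, with probability at least $1/2$ each cell meets only $O(N(\log s)/s)$ of the sets. Repeat the choice until this holds.

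At most $\kappa s$ points lie in the chosen sets, and we test them against all sets. Divide the other points into $O(s^{2+\varepsilon})$ groups, each within one cell and of size at most $\lceil m/s^2\rceil$. Recur on each non-empty group with the sets that meet its cell. Groups of constant size are tested directly.

There are $\log m/(2\log s)+O(1)$ levels. From one level to the next, the total number of sets grows by a factor $O(s^{1+\varepsilon}\log s)$. For large $s$ this gives the stated bound. □

As in [1], we work on two-dimensional faces. Let $U$ be a set of data points, each with a prescribed side. Let $V_U$ be the set of shells with $1<r<2$ that have these points on the prescribed cylinders. By general position, $V_U$ is empty or a manifold of dimension $5-|U|$. For a triple $T$ and $R\subset P$ put

$$Z_T(R)=\{x\in V_T:\ x\text{ encloses }R\}.$$

Let $N_T(R)$ be the number of contact sets of $R\cup T$ that properly contain $T$.

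By (F1), $V_T$ splits into $O(1)$ patches that project homeomorphically into coordinate planes. In a patch, the boundary of $Z_T(R)$ lies on the boundary of the patch and on curves $V_{T\cup\{p\}}$. Such a curve contributes only if $T\cup\{p\}$ is a contact set, and it splits into $O(1)$ monotone arcs. Every further vertex comes from a contact set with five points, and each of these gives $O(1)$ vertices. Planar vertical decomposition therefore divides $Z_T(R)$ into $O(1+N_T(R))$ *cells*, each determined by $O(1)$ data points.

In the algorithm, $J$ is a large constant. The letter $T$ ranges over all triples with prescribed sides that contain an inner point, and $b(T)$ is one such point.

---

**Algorithm 1** Shell of fixed width

1. **for** all sets $U$ of one or two points with prescribed sides, at least one of them inner, **do**
2.   TEST one shell from each component of $V_U$, and **return** it if it encloses $P$;
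3. **end for**
4. SET $P_J:=P$ and $P_0:=\emptyset$; for $i=J-1,\dots,1$ form $P_i$ by keeping each point of $P_{i+1}$ independently with probability $m^{-1/J}$;
5. COMPUTE the cells of $Z_T(P_0)$ for all $T$;
6. **for** $i=0,\dots,J-1$ **do**
7.   LIST for each cell the points of $P_{i+1}$ that some shell of the cell does not enclose;
8.   COMPUTE from these lists the cells of $Z_T(P_{i+1})$ for all $T$;
9. **end for**
10. **return** a shell from a non-empty set $Z_T(P)$, or "none" if all are empty.

---

**Lemma 5.** *For data in general position, Algorithm 1 solves the task. For every $\varepsilon>0$ and suitable $J$, it ends within $O(m^{7/2+\varepsilon})$ steps with probability at least $1/2$.*

*Proof.* Suppose that a solution exists. Choose one whose set $U$ of contacts, with their sides, is maximal under inclusion. If $|U|\ge3$, then some $Z_T(P)$ is non-empty. Otherwise consider the component of $V_U$ containing this solution. Its enclosing shells form a closed subset. By maximality they have no further contacts, so the subset is also open. It is the whole component, and line 2 succeeds.

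Lines 1–5 take $O(m^3)$ steps. Next we count the cells by the argument of Clarkson and Shor [8]. For $i\ge1$, each point belongs to $P_i$ independently with a probability $\pi_i\ge1/m$. The number $N_T(P_i)$ is independent of the event $T\subset P_i$. By Theorem 2, for any $\varepsilon'>0$,

$$\sum_T\mathbb E\,N_T(P_i)=\pi_i^{-3}\,\mathbb E\sum_{T\subset P_i}N_T(P_i)=O\big(\pi_i^{-3}\,\mathbb E|P_i|^{3+\varepsilon'}\big)=O(m^{3+\varepsilon'}).$$

So with probability at least $0.9$ there are $O(m^{3+\varepsilon'})$ cells in all.

The list of a cell of $Z_T(P_i)$ consists of the points of $P_{i+1}$ in two open sets. One is the union of the interiors of its inner cylinders. The other is the union of the exteriors of its outer cylinders. Both have bounded complexity and avoid $P_i$. Since $b(T)$ lies in all these closed solid cylinders, convexity shows that the first set is inward and the second is outward at $b(T)$.

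For $i\ge1$, a given subset of $P_{i+1}$ with more than $\kappa$ points avoids $P_i$ with probability at most $\exp(-\kappa m^{-1/J})$. By (F2) only $m^{O(1)}$ subsets need to be considered. Moreover $\mathbb E|P_1|=m^{1/J}$. So with probability at least $0.9$ all lists have length at most $\kappa=O(m^{1/J}\log m)$.

For line 7 we apply Lemma 4 twice for each data point $b$, to the cells with $b(T)=b$. The expected cost is $O(\kappa m^{7/2+2\varepsilon'})$.

In line 8, the part of $Z_T(P_{i+1})$ inside an old cell depends only on the list of that cell. It is found from a planar arrangement of $O(\kappa)$ curves in $O(\kappa^4)$ steps. We collect the boundary arcs, join those that were cut only by old cell walls, and compute the new vertical decomposition by a plane sweep. This adds a logarithmic factor.

The assertion follows from Markov's inequality when $\varepsilon'$ and $1/J$ are small enough. □

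It remains to remove the assumptions on the width, the radius and the position of the data.

**Theorem 3.** *For every $\varepsilon>0$ there is a randomized algorithm with the following property. Let $m$ points with $L$-bit integer coordinates be given, in arbitrary position, for which the minimum in (1) is attained. The algorithm uses $O(m^{7/2+\varepsilon}L^{O(1)})$ bit operations. With probability at least $1-1/m$ it returns a global solution of (1), represented exactly by real algebraic numbers.*

*Proof.* Let $w^*$ be the minimum.

*Size bounds.* For a set $U$ of constraints of (1), let $W_U\subset\mathbb R^6$ be their common zero set. The constraint polynomials lie in a vector space of bounded dimension, so $O(1)$ of them define $W_U$. The function $w$ has finitely many local minimum values on $W_U$. By (F1) they are roots of integer polynomials of bounded degree with $O(L)$-bit coefficients.

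Choose a solution whose set $U$ of active constraints is maximal. Then $w^*$ is a local minimum value on $W_U$. As in Lemma 5, the component of $W_U\cap\{w=w^*\}$ containing this solution is feasible throughout. By (F1) it contains a point with coordinates of size $2^{O(L)}$. Thus some solution has $r,w\le B$, for an explicit integer $B=2^{O(L)}$.

Let $Q$ be the box in which all six coordinates have absolute value at most $100(B+2^L)$. Call a number *special* if it is a local minimum value of $w$ on some $W_U$ or $W_U\cap Q$, in one of the charts. By root separation [6] there is an explicit rational $\sigma=2^{-O(L)}\le1$ such that different special numbers differ by more than $7\sigma$.

*Testing a width.* Let $w\in[0,B]$ be rational. Move each data point by an independent random vector of length at most $\sigma$, taken from a cubic grid with $(mL)^{O(1)}$ points. Run Algorithm 1 with width $w+4\sigma$ in all three charts and, after scaling, for $O(L+\log m)$ intervals $(\varrho,2\varrho)$ that cover $[\sigma/m,B+2]$, with $\varrho\le B+2$.

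The moved points are in general position with high probability. Indeed, an active constraint with positive radius has a non-zero derivative with respect to its own data point. By Sard's theorem, the positions of up to six points that violate general position form a null set. This set has bounded complexity, so it lies in the zero set of a non-zero polynomial of bounded degree. The Schwartz–Zippel bound and a sum over $O(m^6)$ choices make the failure probability smaller than any prescribed power of $1/(mL)$.

If $w\ge w^*$, the test finds a shell. To see this, take the axis of a solution with $r\le B$. A disc of radius $\sigma$ cannot be covered by $m$ discs of radius $\sigma/m$. So the axis can be translated by at most $\sigma$ to have distance at least $\sigma/m$ from all moved points. The least distance then lies in $[\sigma/m,B+2]$, and the distances differ by at most $w^*+4\sigma$.

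Conversely, the axis of any shell found gives a shell of width at most $w+6\sigma$ for the original data. Hence $O(L)$ bisection steps produce a feasible point of (1) of width at most $w^*+7\sigma$. In a chart with $|u_1|,|u_2|\le1$, it lies in $Q$.

*The exact solution.* Let $U$ be the set of constraints active at the current feasible point, and let $w_0$ be its width. Take the component of the compact set $W_U\cap Q\cap\{w\le w_0\}$ that contains the point. By (F1), compute a path in this component to a minimizer of $w$. Follow it until it ends or a constraint outside $U$ becomes active. In the second case repeat from the point reached.

Each repetition enlarges the linear span of the active polynomials. So there are $O(1)$ rounds of $O(m)$ steps each. The final point is feasible, and its width is a special number in $[w^*,w^*+7\sigma]$. This width equals $w^*$.

*Cost.* There are $O(L(L+\log m))$ calls of Algorithm 1. We cut off each call at the bound of Lemma 5 and allow $O(\log(mL))$ independent attempts. The total probability of failure is then at most $1/m$. Every step involves $O(1)$ algebraic numbers of bounded degree with $O(L+\log m)$ bits. Powers of $\log m$ are absorbed by adjusting $\varepsilon$. □

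## 6. Conclusions

For integer data whose bit length is polylogarithmic in $m$, a thinnest cylindrical shell, if one exists, can be found exactly with high probability in time $O(m^{7/2+\varepsilon})$. No starting axis and no closeness to a nominal cylinder are required. The gain comes from Theorem 1, which reduces the count of contact sets to a sparseness property at fixed parameters. For other form elements that property would have to be checked separately.

The result is asymptotic. The constants from Lemma 1 are very large, and the algorithm has not been implemented, so it does not yet meet the real-time demands described in [10]. We do not know whether the factor $m^{1/2}$ from Lemma 4 can be removed. This would bring the minimum zone problem to the near-cubic time known for the minimum circumscribed cylinder. We also do not know whether the number of arithmetic operations can be made independent of the bit length.
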